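\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Sph}{\mathbb S}
\newcommand{\B}{\mathcal B}
\newcommand{\e}{\mathrm e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\supp}{\operatorname{supp}}

\title{A Dvoretzky Theorem for Radial Sub-Gamma Poles of\\ Light-Tailed Infinitely Divisible Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let \(X\) be a centered infinitely divisible vector in \(\R^d\) whose moment generating function is finite near the origin. Its radial pole \(C_X(t)\) is the least sub-gamma scale of \(\ip tX\) at the true variance. This function need not be convex, or even a quasi-norm. We prove that it nevertheless obeys Dvoretzky's theorem. If \(k\geq2\), \(0<\varepsilon<1/2\), and \(d\geq(L_0/\varepsilon)^{k/2+2}\), with \(L_0\) universal, then on some \(k\)-dimensional subspace the covariance is scalar and \(C_X\) is within relative error \(\varepsilon\) of a multiple of the Euclidean norm. Laplace vectors show that \(d\geq(2\varepsilon)^{-(k-1)/2}\) is necessary. For symmetric strongly log-concave vectors the conclusion can fail on every plane, in every dimension. The proof rests on two dimension-free substitutes for convexity. The first is a triangle inequality whose best constant is an explicit function of the cancellation among standard deviations. The second states that \(C_X\) becomes sublinear when a controlled multiple of the standard deviation is added. In particular, the pole is Lipschitz without global exponential moments.
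\end{abstract}

\section{Introduction}\label{sec:introduction}

An isotropic sub-gamma bound describes a centered random vector \(X\in\R^d\) by two numbers \(v,b\geq0\):
\begin{equation}\label{eq:isotropic}
 K_X(t):=\log\E\e^{\ip tX}\leq\frac{v\|t\|^2}{2(1-b\|t\|)},
 \qquad b\|t\|<1.
\end{equation}
This is the vector form of Bernstein's condition \cite{blm,zcr}. It gives every unit direction the same tail estimate, and so it can be wasteful in two ways. The variance \(V_X(t)\) of \(\ip tX\) may be much smaller than \(v\|t\|^2\), and a much smaller scale may be available in the direction of \(t\).

Chen and Wang \cite{cw} measure the second loss by the \emph{radial pole} \(C_X(t)\). It is the infimum of the numbers \(c\geq0\) for which
\begin{equation}\label{eq:pole}
 K_X(st)\leq\frac{V_X(t)s^2}{2(1-cs)},\qquad 0\leq s<1/c.
\end{equation}
For infinitely divisible \(X\) with finite variance, they give a variational formula for \(C_X\). They show by an example that it need not be subadditive. They also prove that it is continuous on the sphere when the covariance is positive definite and all exponential moments are finite. The scalar theory is developed in \cite{cwdir,cwfront}.

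We ask whether the loss in \eqref{eq:isotropic} must be visible in every marginal. Is there always a large subspace on which the isotropic bound has the exact variance and, in every direction, almost the least possible scale? For infinitely divisible vectors with \(K_X\) finite near the origin, the answer is yes. Theorem~\ref{thm:main} shows that when \(k\geq2\), \(0<\varepsilon<1/2\), and \(d\geq(L_0/\varepsilon)^{k/2+2}\), there are a \(k\)-dimensional subspace \(E\) and numbers \(v,b\geq0\) with
\begin{equation}\label{eq:round}
 V_X(t)=v\|t\|^2,\qquad
 (1-\varepsilon)b\|t\|\leq C_X(t)\leq b\|t\|,\qquad t\in E.
\end{equation}
The constant \(L_0\) is universal, and no quantitative information about the L\'evy measure enters. The coefficient \(1/2\) of \(k\) in the exponent cannot be lowered.

For norms, the corresponding statement is Dvoretzky's theorem \cite{dvoretzky}, with the logarithmic dimension due to Milman \cite{milman}. Klartag and Moshe \cite{km} recently obtained polynomial dependence on \(\varepsilon\). They showed that \(d\geq(C/\varepsilon)^{(k+1)/2}|\log\varepsilon|\) suffices for any convex body with the origin in its interior, and they gave a simultaneous version for finitely many bodies. There are also Dvoretzky-type results for quasi-norms \cite{dilworth,kl}, and Klartag \cite{klartag} found nearly radial marginals of general absolutely continuous laws. None of these statements covers \(C_X\). The pole satisfies no quasi-triangle inequality (Remark~\ref{rem:quasi}), and it depends on rare large jumps that closeness in distribution does not detect. In fact, \eqref{eq:round} is false for general light-tailed vectors: the pole of a strongly log-concave vector can approximate, up to a factor, any nonnegative continuous function on the sphere.

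Infinite divisibility supplies two replacements for convexity. Write \(\sigma_X=\sqrt{V_X}\). Under finite variance alone, we prove that
\begin{equation}\label{eq:triangle}
 C_X\Bigl(\sum_{i}t_i\Bigr)\leq\Phi(\rho)\sum_{i}C_X(t_i),
 \qquad \rho=\frac{\sum_i\sigma_X(t_i)}{\sigma_X(\sum_it_i)},
\end{equation}
whenever the denominator is positive. The function \(\Phi\) is explicit, equals one at \(\rho=1\), and grows like \(\frac23\log\rho\). For each \(\rho\), it is the best constant independent of the dimension and the number of terms. We also prove that \(C_X\leq\lambda\sigma_X\) forces \(C_X+150\lambda\sigma_X\) to be sublinear. This strengthens the continuity theorem of \cite{cw} to a Lipschitz estimate under a local exponential moment.

The random model used for \eqref{eq:round} is adapted from \cite{km}. From that paper we take the uniform measure on a convex body of linear maps, the Brunn--Minkowski average over rotations, the choice of scales by maximizing a normalized volume, and the passage from a point to a cap. Our body consists of the maps whose associated marginal satisfies \eqref{eq:isotropic}. The new difficulty is that such a marginal may have a variance below its proxy, and then the scale in \eqref{eq:isotropic} does not identify the pole. The inequality behind \eqref{eq:triangle} converts unused variance into scale at a known rate. An unequal balance between the two parameters then makes both almost tight.

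Section~\ref{sec:cone} proves the triangle inequality, and Section~\ref{sec:convex} proves the convexification theorem. Section~\ref{sec:marginals} constructs the subspace. Section~\ref{sec:examples} gives the lower bound and tests the two hypotheses. Section~\ref{sec:discussion} records what remains open.

\section{The feasible cone and a sharp triangle inequality}\label{sec:cone}

Unless stated otherwise, \(X\) is centered and infinitely divisible with finite second moment. Its Gaussian covariance is \(A\), its L\'evy measure is \(\nu\), and its covariance is \(\Sigma\). We write \(D_X\) for the interior of \(\{K_X<\infty\}\) and use \(1/0=\infty\), \(1/\infty=0\).

We recall the facts needed from \cite[Section~2]{cw}. Let \(B\) have density \(2(1-b)\) on \((0,1)\), and put
\[
 m(z)=\E\e^{zB}=\frac{2(\e^z-1-z)}{z^2}.
\]
Let \(H_t\) be the sum of \((t^\top At)\delta_0\) and the image of \(\ip tx^2\nu(dx)\) under \(x\mapsto\ip tx\). Its mass is \(V_X(t)\), and
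\begin{equation}\label{eq:factor}
 K_X(st)=\frac{s^2}2\int m(sy)\,H_t(dy).
\end{equation}
If \(V_X(t)>0\), let \(R_t=BY_t\), where \(Y_t\) is independent of \(B\) with law \(H_t/V_X(t)\). Then \(M_t(s):=\E\e^{sR_t}=2K_X(st)/(V_X(t)s^2)\), and
\begin{equation}\label{eq:variational}
 C_X(t)=\max\Bigl\{0,\sup_{s>0}F(t,s)\Bigr\},
 \qquad F(t,s):=\frac{1-M_t(s)^{-1}}s\leq\frac1s.
\end{equation}
If \(V_X(t)=0\), then \(C_X(t)=0\). The pole is positively homogeneous. It is finite exactly when \(K_X(st)<\infty\) for some \(s>0\), and it vanishes exactly when \(\ip tX\) has no positive jumps. Comparison of power series gives
\begin{equation}\label{eq:third}
 1/m(z)\geq1-z/3,\qquad z\geq0,
\end{equation}
and a centered Poisson variable has pole \(1/3\).

Convexity is recovered when the standard deviation is treated as a free variable.

\begin{definition}[Feasible cone]
Let \(\Gamma_X\) be the set of \((t,r,c)\in\R^d\times[0,\infty)^2\) such that
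\[
 K_X(st)\leq\frac{r^2s^2}{2(1-cs)},\qquad0\leq s<1/c.
\]
\end{definition}

Membership is preserved when \(r\) or \(c\) increases. It implies \(r\geq\sigma_X(t)\), by Fatou's lemma in \eqref{eq:factor}. Moreover, \((t,\sigma_X(t),c)\in\Gamma_X\) if and only if \(c\geq C_X(t)\).

We shall use the following normalization. For \(\mu>0\), the function \(\mu^2K_X(t/\mu)\) is the cumulant of an infinitely divisible vector \(X^\mu\) with covariance \(\Sigma\), and
\begin{equation}\label{eq:scaling}
 (t,r,c)\in\Gamma_{X^\mu}\iff(t,r,\mu c)\in\Gamma_X,
 \qquad C_{X^\mu}=C_X/\mu.
\end{equation}

The next lemma is the sub-gamma case of a known rule for dependent sums; see Pinelis \cite{pinelis}. It does not use infinite divisibility.

\begin{lemma}[Convexity]\label{lem:cone}
The set \(\Gamma_X\) is a closed convex cone.
\end{lemma}

\begin{proof}
Closedness follows from lower semicontinuity of \(K_X\), and homogeneity from a change of \(s\). Take \((t_i,r_i,c_i)\in\Gamma_X\) for \(i=1,2\). By closedness we may assume \(r_i>0\). Put \(r=r_1+r_2\) and \(c=c_1+c_2\). If \(cs<1\), the weights \(\lambda_i=c_is+(1-cs)r_i/r\) are positive and sum to one. Convexity of \(K_X\) gives
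\[
 K_X(s(t_1+t_2))\leq\sum_i\lambda_iK_X(st_i/\lambda_i)
 \leq\sum_i\frac{r_i^2s^2}{2(\lambda_i-c_is)}
 =\frac{r^2s^2}{2(1-cs)}.\qedhere
\]
\end{proof}

For \(\rho\geq1\), define
\begin{equation}\label{eq:Phi}
 \gamma(\rho)=\sup_{z>0}\frac{1-\rho^2/m(z)}z,
 \qquad\Phi(\rho)=\frac1{3\gamma(\rho)}.
\end{equation}
The function \(\Phi\) is finite and nondecreasing, with \(\Phi(1)=1\). Since \(1/m(z)=1-z/3+z^2/36+O(z^3)\), the choice \(z=6\sqrt{\rho^2-1}\) gives \(\Phi(\rho)\leq1+\sqrt{\rho^2-1}+O(\rho-1)\) as \(\rho\downarrow1\). Hence there is \(\delta_0\in(0,1)\) such that
\begin{equation}\label{eq:edge}
 \Phi\Bigl(\frac1{1-\delta}\Bigr)\leq1+2\sqrt\delta,
 \qquad0\leq\delta\leq\delta_0.
\end{equation}
The number \(\gamma(\rho)\) is the least scale of a centered Poisson variable whose variance proxy is inflated by \(\rho^2\). The asymptotics in \cite[Theorem~5.1 and Corollary~5.6]{cwfront} therefore give \(\Phi(\rho)-1\sim\sqrt{\rho^2-1}\) as \(\rho\downarrow1\) and \(\Phi(\rho)\sim\frac23\log\rho\) as \(\rho\to\infty\). Only \eqref{eq:edge} is used below.

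We now show that no infinitely divisible law gains a larger factor from an inflated proxy than the Poisson law does. The first step is a comparison of Arrow--Pratt type \cite{pratt}. Note that \(m\) is an increasing bijection from \(\R\) onto \((0,\infty)\).

\begin{lemma}[A concave change of argument]\label{lem:concave}
For \(0<a<1\), the function defined by \(g_a(m(y))=m(ay)\) and \(g_a(0)=0\) is increasing and concave on \([0,\infty)\).
\end{lemma}

\begin{proof}
The function is increasing and continuous, and \(g_a'(m(y))=am'(ay)/m'(y)\). With \(\ell=m''/m'>0\), it suffices to prove \(a\ell(ay)\leq\ell(y)\). For \(y\geq0\), this holds because \(m'\) is log-convex, so that \(\ell\) is nondecreasing. For \(y=-w<0\), the substitution \(x=wb\) shows that \(w\ell(-w)\) is the mean of the density proportional to
\[
 x(1-x/w)_+\e^{-x},\qquad x>0.
\]
These densities increase with \(w\) in likelihood-ratio order. Thus \(aw\ell(-aw)\leq w\ell(-w)\).
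\end{proof}

\begin{proposition}[Exchange of variance for scale]\label{prop:exchange}
Let \(r>0\), \(r\geq\sigma_X(t)\), and \(\rho\geq1\). If \((t,\rho r,c)\in\Gamma_X\), then \((t,r,\Phi(\rho)c)\in\Gamma_X\).
\end{proposition}

\begin{proof}
The case \(\sigma_X(t)=0\) is trivial, and by closedness we may assume \(c>0\). Put
\[
 J(s)=\frac{2K_X(st)}{r^2s^2}=\int m(sy)\,\frac{H_t(dy)}{r^2}.
\]
The measure \(H_t/r^2\) has mass at most one. The hypothesis says that \(1/J(s)\geq(1-cs)/\rho^2\) for all \(s>0\). Fix \(z>0\) with \(m(z)>\rho^2\), and set
\[
 s_*=\frac{1-\rho^2/m(z)}c,\qquad c'=\frac z{3s_*}.
\]
Then \(J(s_*)\leq m(z)\). We claim that \(1/J(s)\geq1-c's\) for every \(s>0\).

Let \(s=as_*\) with \(0<a<1\). Apply Jensen's inequality to \(g_a\), placing the missing mass at the argument zero. This gives
\[
 J(s)\leq g_a(J(s_*))\leq g_a(m(z))=m(az).
\]
By \eqref{eq:third}, \(1/J(s)\geq1-az/3=1-c's\).

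For \(s\geq s_*\), consider the affine function \((1-cs)/\rho^2-(1-c's)\). It is nonpositive at zero. At \(s_*\) it equals \(1/m(z)-1+z/3\geq0\). It is therefore nonnegative on \([s_*,\infty)\), and the claim follows.

Thus \((t,r,c')\in\Gamma_X\). The infimum of \(c'\) over \(z\) is \(\Phi(\rho)c\), and \(\Gamma_X\) is closed.
\end{proof}

\begin{theorem}[Sharp triangle inequality]\label{thm:triangle}
Let \(X\) be centered and infinitely divisible with finite second moment. Then \eqref{eq:triangle} holds for all \(t_1,\ldots,t_n\in\R^d\) with \(\sigma_X(\sum_it_i)>0\). For each \(\rho\geq1\), the constant \(\Phi(\rho)\) is the least one valid for all \(d\) and \(n\), even among vectors with independent, identically distributed centered Poisson coordinates.
\end{theorem}

\begin{proof}
Put \(t=\sum_it_i\), and assume that every \(C_X(t_i)\) is finite. Adding the points \((t_i,\sigma_X(t_i),C_X(t_i))\) shows that \((t,\rho\sigma_X(t),\sum_iC_X(t_i))\in\Gamma_X\). Proposition~\ref{prop:exchange} gives \eqref{eq:triangle}.

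Sharpness at \(\rho=1\) follows from \(n=1\). Let \(\rho>1\), and let \(X\in\R^n\) have independent centered Poisson coordinates with parameter \(1/n\). For \(t=(1,\ldots,1)\), we have \(\sigma_X(t)=1\) and \(C_X(t)=1/3\). Put
\[
 \beta=\sqrt{\frac{\rho^2-1}{n-1}},\qquad
 w_i=(1+\beta)t-n\beta e_i,\qquad t_i=\frac{w_i}n.
\]
Then \(\sum_it_i=t\). The variable \(\ip{w_i}X\) has jumps \(1+\beta\) at rate \(1-1/n\) and jumps \(1-(n-1)\beta\) at rate \(1/n\). Its variance is \(1+(n-1)\beta^2=\rho^2\), so the ratio in \eqref{eq:triangle} is exactly \(\rho\). Also \(\sum_iC_X(t_i)=C_X(w_1)\), and
\[
 M_{w_1}(s)=p_n\,m\bigl((1+\beta)s\bigr)+(1-p_n)\,m\bigl((1-(n-1)\beta)s\bigr),
 \qquad p_n\to\rho^{-2}.
\]
As \(n\to\infty\), we have \(\beta\to0\) and \((n-1)\beta\to\infty\). Hence \(M_{w_1}\to m/\rho^2\) uniformly on compact subsets of \((0,\infty)\).

Choose \(s_1>0\) with \(m(s_1)<\rho^2\). For large \(n\), convexity gives \(M_{w_1}\leq1\), and so \(F(w_1,\cdot)\leq0\), on \((0,s_1]\). Together with \(F\leq1/s\), this yields \(\limsup_nC_X(w_1)\leq\gamma(\rho)\). The ratio \(C_X(t)/\sum_iC_X(t_i)\) therefore tends to \(\Phi(\rho)\).
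\end{proof}

\begin{remark}\label{rem:quasi}
Dependence on \(\rho\) is unavoidable even for two terms in the plane. Let \(X\) have independent centered Poisson and Gaussian coordinates, each of variance one. For \(t=(1,\pm y)\), one has \(M_t(s)=(m(s)+y^2)/(1+y^2)\), so \eqref{eq:variational} gives \(C_X(1,\pm y)\to0\) as \(y\to\infty\). The sum of the two vectors has pole \(2/3\) for every \(y\).
\end{remark}

\section{Convexification and regularity}\label{sec:convex}

The second substitute for convexity is additive. It requires a bound on the pole in all directions, which a local exponential moment provides.

\begin{theorem}[Convexification]\label{thm:convex}
If \(0\in D_X\), then \(C_X\leq\lambda\sigma_X\) for some finite \(\lambda\). For every such \(\lambda\), the function \(C_X+150\lambda\sigma_X\) is sublinear on \(\R^d\).
\end{theorem}

\begin{proof}
Restricting to the range of \(\Sigma\) and changing coordinates, we may assume \(\Sigma=I\). Since \(K_X\) is bounded near the origin, there are \(s_1,a>0\) with \(M_u(s_1)\leq\e^{as_1}\) for all unit \(u\). Jensen's inequality gives \(M_u(s)\leq\e^{as}\) for \(s\leq s_1\). Hence \(C_X(u)\leq\max\{a,1/s_1\}\), which proves the first assertion.

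For the second, the cases \(\lambda=0\) and \(d=1\) are trivial, and \eqref{eq:scaling} reduces the rest to \(\lambda=1\). Let \(u(\phi)\) be a great circle parametrized by arc length, and put \(f(\phi)=C_X(u(\phi))\). Fix \(\phi\) and \(0<h<\pi/2\), and set \(c=\frac12(f(\phi+h)+f(\phi-h))\). We claim that
\begin{equation}\label{eq:midpoint}
 F(u(\phi),s)\leq c+75h^2,\qquad s>0.
\end{equation}

Suppose first that \(s\geq1/64\). Averaging the points of \(\Gamma_X\) at \(u(\phi\pm h)\) gives \((u(\phi)\cos h,1,c)\in\Gamma_X\). By homogeneity,
\[
 M_{u(\phi)}(s)^{-1}\geq\cos^2h-cs\cos h\geq1-h^2-cs.
\]
Thus \(F(u(\phi),s)\leq c+h^2/s\leq c+64h^2\).

Now suppose \(s\leq1/64\). For unit \(u\), we have \(\E\e^{|R_u|/2}\leq M_u(1/2)+M_{-u}(1/2)\leq4\). Therefore
\[
 M:=M_{u(\phi)}(s)=1+\sum_{j\geq1}a_j(\phi)s^j,\qquad
 a_j(\phi)=\frac{\E B^j}{j!}\int\ip{u(\phi)}x^{j+2}\nu(dx),
\]
with \(|a_j|\leq4\cdot2^j\). Each \(a_j\) is a trigonometric polynomial of degree at most \(j+2\). Bernstein's inequality for such polynomials gives \(|a_j^{(p)}|\leq4\cdot2^j(j+2)^p\). Summing with \(2s\leq1/32\), we obtain
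\[
 |M-1|\leq9s,\qquad|\partial_\phi M|\leq26s,\qquad|\partial_\phi^2M|\leq77s.
\]
In particular \(M\geq55/64\), and
\[
 |\partial_\phi^2F|
 =\frac1s\left|\frac{\partial_\phi^2M}{M^2}-\frac{2(\partial_\phi M)^2}{M^3}\right|
 \leq77\Bigl(\frac{64}{55}\Bigr)^2+\frac{2\cdot26^2}{64}\Bigl(\frac{64}{55}\Bigr)^3<150.
\]
Since \(F(u(\phi\pm h),s)\leq f(\phi\pm h)\), Taylor's formula proves \eqref{eq:midpoint} in this range too.

By \eqref{eq:variational} and \eqref{eq:midpoint}, the locally bounded function \(f(\phi)+75\phi^2\) is locally midpoint convex, hence convex. Thus \(f''\geq-150\) in the sense of distributions. Since \(f\geq0\), the function \(g=f+150\) satisfies \(g''+g\geq0\). This is the criterion for its homogeneous extension to the plane to be convex. The plane was arbitrary.
\end{proof}

\begin{corollary}[Lipschitz regularity]
If \(0\in D_X\) and \(C_X\leq\lambda\sigma_X\), then
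\[
 |C_X(t)-C_X(t')|\leq301\lambda\,\sigma_X(t-t'),\qquad t,t'\in\R^d.
\]
Moreover, \(C_X\) is twice differentiable almost everywhere in the sense of Alexandrov.
\end{corollary}

\begin{proof}
The pole is the difference of the sublinear functions \(C_X+150\lambda\sigma_X\leq151\lambda\sigma_X\) and \(150\lambda\sigma_X\).
\end{proof}

\section{Almost Euclidean marginals}\label{sec:marginals}

Applying Dvoretzky's theorem to \(C_X+150\lambda\sigma_X\) gives only an additive error proportional to \(\lambda\). On the resulting subspace, the pole may be far smaller than \(\lambda\). A relative error requires the subspace and the level of the pole to be chosen together.

\begin{theorem}[Dvoretzky theorem for the pole]\label{thm:main}
There is a universal constant \(L_0\) with the following property. Let \(k\geq2\), \(0<\varepsilon<1/2\), and \(d\geq(L_0/\varepsilon)^{k/2+2}\). Let \(X\) be a centered infinitely divisible vector in \(\R^d\) with \(0\in D_X\). Then there are a \(k\)-dimensional subspace \(E\) and \(v,b\in[0,\infty)\) such that
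\[
 V_X(t)=v\|t\|^2,\qquad(1-\varepsilon)b\|t\|\leq C_X(t)\leq b\|t\|,
 \qquad t\in E.
\]
\end{theorem}

We first construct the random map. Assume for now that
\begin{equation}\label{eq:normal}
 0\in D_X,\qquad\Sigma=I,\qquad\supp\nu\text{ spans }\R^d.
\end{equation}
For positive continuous functions \(r,c\) on \(\Sph^{k-1}\), put
\[
 \B(r,c)=\bigl\{T\in\R^{d\times k}:(T\theta,r(\theta),c(\theta))\in\Gamma_X
 \text{ for all }\theta\in\Sph^{k-1}\bigr\}.
\]
This set is compact and convex by Lemma~\ref{lem:cone} and the bound \(\|T\theta\|\leq r(\theta)\). It contains a neighborhood of the origin because \(C_X(t)\leq\lambda\|t\|\). For constant \(r\) and \(c\), it consists of the maps for which \(T^\top X\) satisfies \eqref{eq:isotropic} with parameters \(r^2\) and \(c\). A bar will denote the mean over \(\Sph^{k-1}\).

The next lemma adapts the averaging and balancing arguments of \cite[Sections~2 and~3]{km} to the cone \(\Gamma_X\).

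\begin{lemma}[A balanced scale]\label{lem:balance}
Assume \eqref{eq:normal}, and let \(0<\eta<1/2\). There is \(\mu>0\) such that, if \(T\) is uniform on \(\B(1,\mu)\), then for all positive continuous \(r,c\),
\begin{equation}\label{eq:balance}
 \Pp\{T\in\B(r,\mu c)\}\leq
 \exp\bigl\{dk\,[(1-\eta)(\bar r-1)+\eta(\bar c-1)]\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Put \(W(r,c)=\vol(\B(r,c))^{1/(dk)}\). This functional is monotone and homogeneous of degree one in \((r,c)\). For \(U_1,\ldots,U_N\in O(k)\), convexity of \(\Gamma_X\) gives
\[
 \frac1N\sum_j\B(r,c)U_j\subset
 \B\Bigl(\frac1N\sum_jr\circ U_j,\ \frac1N\sum_jc\circ U_j\Bigr).
\]
The sets \(\B(r,c)U_j\) all have the same volume. Choose the \(U_j\) independently from Haar measure. By the law of large numbers and equicontinuity, the two averages converge uniformly to \(\bar r\) and \(\bar c\), almost surely. The Brunn--Minkowski inequality, monotonicity, and homogeneity then give
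\begin{equation}\label{eq:average}
 W(r,c)\leq W(\bar r,\bar c).
\end{equation}

For constants \(c>0\), let \(w(c)=W(1,c)\). This function is positive and bounded. It is continuous because \(w(c)\leq w(c')\leq(c'/c)w(c)\) for \(c\leq c'\). Since \(\supp\nu\) spans \(\R^d\), there is \(a>0\) with
\[
 K_X(t)+K_X(-t)\geq\frac1{12}\int\ip tx^4\nu(dx)\geq a\|t\|^4.
\]
If \(T\in\B(1,c)\) and \(s=1/(2c)\), then \(K_X(\pm sT\theta)\leq s^2\). It follows that \(\|T\theta\|^4\leq8c^2/a\), so \(w(c)=O(\sqrt c)\) as \(c\downarrow0\). Hence \(w(c)c^{-\eta}\) tends to zero at both ends of \((0,\infty)\) and attains its maximum at some \(\mu\).

For functions \(r,c\), the maximizing property and \eqref{eq:average} give
\[
 W(r,\mu c)\leq\bar r\,w(\mu\bar c/\bar r)\leq\bar r^{\,1-\eta}\,\bar c^{\,\eta}\,w(\mu).
\]
The probability in \eqref{eq:balance} is at most \((W(r,\mu c)/w(\mu))^{dk}\), and \(\log x\leq x-1\) completes the proof.
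\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a universal \(\xi_0\in(0,1/2400]\) with \(8\xi_0^2\leq\delta_0\), where \(\delta_0\) is from \eqref{eq:edge}. Put \(\xi=\xi_0\varepsilon\).

\emph{Step 1: reductions.} Restricting \(V_X\) and \(C_X\) to a subspace amounts to projecting \(X\) orthogonally onto it. Order the eigenvalues of \(\Sigma\), and let \(v\) be the one with index \(\lfloor d/2\rfloor\). For \(i\leq d/2\), the plane of the \(i\)th and \((d+1-i)\)th eigenvectors contains a unit vector of variance \(v\). These vectors span a subspace of dimension \(\lfloor d/2\rfloor\) on which \(V_X(t)=v\|t\|^2\). If \(v=0\), take \(b=0\). Otherwise, project onto this subspace and divide by \(\sqrt v\).

The pole of the new vector vanishes on the orthogonal complement of its L\'evy support. If that complement has dimension at least \(k\), again take \(b=0\). If not, project onto the span of the support. The remaining dimension is at least \(d/2-k\); call it \(d\) again. Now \eqref{eq:normal} holds. If \(L_0\) is large enough, then \(d\geq(10^4/\xi)^{k/2+2}\), which implies
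\begin{equation}\label{eq:dimension}
 \frac{d\,\xi^2}{32}\Bigl(\frac{\sqrt\xi}{100}\Bigr)^{k-1}\geq\log\frac{300}{\sqrt\xi}.
\end{equation}
Apply Lemma~\ref{lem:balance} with \(\eta=\xi/8\). By \eqref{eq:scaling}, we may assume \(\mu=1\).

\emph{Step 2: choice of the map.} For \(p\in\Sph^{k-1}\) and \(0<h\leq1/2\), let
\[
 \chi_{p,h}(\theta)=(1-\|\theta-p\|/h)_+.
\]
A cap of Euclidean radius \(h/2\) has normalized measure at least \(\frac12(h/4)^{k-1}\) \cite[Lemma~2.3]{ball}. Hence \(\bar\chi_{p,h}\geq\frac14(h/4)^{k-1}\). Let \(\mathcal N_h\) be an \(h\)-net of the sphere with at most \((3/h)^k\) points. From now on \(h=\sqrt\xi/25\). Define
\begin{align*}
 \mathcal V_p&=\B\bigl(1-\xi^2\chi_{p,1/2},\ 1+2\xi\chi_{p,1/2}\bigr),&&p\in\mathcal N_{1/2},\\
 \mathcal C_p&=\B\bigl(1,\ 1-\xi\chi_{p,h}\bigr),&&p\in\mathcal N_h.
\end{align*}
Since \((1-\eta)\xi^2-2\eta\xi\geq\xi^2/2\), inequality \eqref{eq:balance} gives
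\[
 \Pp\{T\in\mathcal V_p\}\leq\exp\{-dk\,\xi^28^{-k}\},\qquad
 \Pp\{T\in\mathcal C_p\}\leq\exp\Bigl\{-\frac{dk\,\xi^2}{32}\Bigl(\frac{\sqrt\xi}{100}\Bigr)^{k-1}\Bigr\}.
\]
By \eqref{eq:dimension}, both bounds are at most \((\sqrt\xi/300)^k\). There are at most \(2(75/\sqrt\xi)^k\) sets in all, so their union has probability at most \(2\cdot4^{-k}<1\). Fix \(T\in\B(1,1)\) outside all of them.

\emph{Step 3: the variance is almost tight.} All singular values of \(T\) are at most one. Suppose the least of them is at most \(1-8\xi^2\), with unit right singular vector \(\theta_0\). For unit \(\theta\) with \(\|\theta-\theta_0\|\leq1\), we have \(\ip\theta{\theta_0}\geq1/2\), and so
\[
 \|T\theta\|^2\leq1-8\xi^2\ip\theta{\theta_0}^2\leq(1-\xi^2)^2.
\]
Apply Proposition~\ref{prop:exchange} to \((T\theta,1,1)\) with \(r=1-\xi^2\). By \eqref{eq:edge}, it gives \((T\theta,1-\xi^2,1+2\xi)\in\Gamma_X\) for these \(\theta\). Choose \(p\in\mathcal N_{1/2}\) within distance \(1/2\) of \(\theta_0\). Taking the convex combination with \((T\theta,1,1)\), with weight \(\chi_{p,1/2}(\theta)\), shows that \(T\in\mathcal V_p\). This is a contradiction.

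Thus \(T\) is injective, and \(E=T(\R^k)\) has dimension \(k\). Apply Proposition~\ref{prop:exchange} once more, now with \(r=\|T\theta\|\). We obtain
\begin{equation}\label{eq:upper}
 1-8\xi^2\leq\|T\theta\|\leq1,\qquad C_X(T\theta)\leq1+6\xi,
 \qquad\theta\in\Sph^{k-1}.
\end{equation}

\emph{Step 4: the pole is almost tight.} By \eqref{eq:upper}, \(C_X(t)\leq2\|t\|\) on \(E\). Theorem~\ref{thm:convex}, applied to the projection of \(X\) onto \(E\), shows that
\[
 g(\theta)=C_X(T\theta)+300\|T\theta\|
\]
is sublinear on \(\R^k\). On the sphere, \(g\leq301+6\xi\leq302\).

Suppose that \(C_X(T\theta_0)\leq1-12\xi\) for some unit \(\theta_0\). Let \(\theta\) be a unit vector with \(\|\theta-\theta_0\|\leq2h\), and put \(a=\ip\theta{\theta_0}\geq1-2h^2\). The reflection \(2a\theta-\theta_0\) is a unit vector, so
\[
 2a\,g(\theta)\leq g(\theta_0)+g(2a\theta-\theta_0)\leq602-6\xi.
\]
Hence \(g(\theta)\leq301-3\xi+604h^2\leq301-2\xi\). By \eqref{eq:upper},
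\[
 C_X(T\theta)\leq1-2\xi+2400\xi^2\leq1-\xi.
\]
Thus \((T\theta,1,1-\xi)\in\Gamma_X\) for these \(\theta\). Choosing \(p\in\mathcal N_h\) within distance \(h\) of \(\theta_0\) gives \(T\in\mathcal C_p\), again a contradiction.

We conclude that
\[
 1-12\xi\leq\frac{C_X(t)}{\|t\|}\leq\frac{1+6\xi}{1-8\xi^2}\leq1+7\xi,
 \qquad t\in E\setminus\{0\}.
\]
The ratio of the two outer bounds is at least \(1-19\xi\geq1-\varepsilon\). The normalizations only multiplied the variance and the pole by positive constants, so the theorem follows.
\end{proof}

The lower bound on the pole has a direct meaning for deviation probabilities.

\begin{corollary}[Directionwise sharp tails]\label{cor:tails}
In the setting of Theorem~\ref{thm:main}, suppose \(b>0\), and let \((X_\tau)_{\tau\geq0}\) be the L\'evy process with \(X_1\) distributed as \(X\). For each unit \(u\in E\), the statement
\begin{equation}\label{eq:tails}
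 \Pp\bigl\{\ip u{X_\tau}\geq\sqrt{2v\tau x}+cx\bigr\}\leq\e^{-x}
 \qquad\text{for all }\tau,x>0
\end{equation}
is true for \(c=b\) and false for every \(0\leq c<(1-\varepsilon)b\).
\end{corollary}

\begin{proof}
Since \(b>0\), also \(v>0\). The cumulant of \(X_\tau\) is \(\tau K_X\), so the case \(c=b\) is the usual sub-gamma tail bound \cite[Section~2.4]{blm}. Conversely, assume \eqref{eq:tails}, and let \(I\) be the Legendre transform of \(s\mapsto K_X(su)\). Replace \((\tau,x)\) by \((n,nx)\) and let \(n\to\infty\). Cram\'er's theorem for half-lines \cite[Corollary~2.2.19]{dz} gives \(I(\sqrt{2vx}+cx)\geq x\). For \(0\leq s<1/c\), Legendre inversion then yields
\[
 K_X(su)=\sup_{y\geq0}\{sy-I(y)\}
 \leq\sup_{x\geq0}\bigl\{s\sqrt{2vx}-(1-cs)x\bigr\}=\frac{vs^2}{2(1-cs)}.
\]
Hence \(c\geq C_X(u)\geq(1-\varepsilon)b\).
\end{proof}

\section{A lower bound and two counterexamples}\label{sec:examples}

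The classical covering argument for sections of the cube (see \cite{km}) applies to a gamma-ray model.

\begin{proposition}[Necessary dimension]\label{prop:lower}
Let \(X\in\R^d\) have independent standard Laplace coordinates. If \eqref{eq:round} holds on a subspace of dimension \(k\geq2\), with \(0<\varepsilon<1/2\), then \(d\geq(2\varepsilon)^{-(k-1)/2}\).
\end{proposition}

\begin{proof}
Each coordinate is a difference of independent standard exponential variables. The gamma-ray formula \cite[Theorem~5.1]{cw} gives \(C_X(t)=\|t\|_\infty\). Under \eqref{eq:round}, we have \(b>0\), and the projections of \(\pm e_i\) onto \(E\) have length at most \(b\). Every unit vector of \(E\) has inner product at least \((1-\varepsilon)b\) with one of them. Thus \(2d\) caps of angular radius \(\alpha=\arccos(1-\varepsilon)\) cover the sphere of \(E\).

Such a cap lies inside the half-ball of radius \(\sin\alpha\) with the same base. By monotonicity of surface area for convex bodies, its normalized measure is at most \(\frac12\sin^{k-1}\alpha\leq\frac12(2\varepsilon)^{(k-1)/2}\).
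\end{proof}

The next example, a moment-curve variant of \cite[Proposition~4.3]{cw}, shows that finite variance cannot replace \(0\in D_X\). This remains so even if \(b=\infty\) is allowed.

\begin{proposition}[Finite variance is not enough]
In every dimension, there is a centered compound Poisson vector with finite second moment such that, for each \(t\neq0\), exactly one of \(C_X(t)\) and \(C_X(-t)\) is finite.
\end{proposition}

\begin{proof}
Take \(\nu=\sum_{j\geq1}j^{-2d-2}\delta_{x_j}\), where \(x_j=(j,j^2,\ldots,j^d)\). Its second moment is finite. For \(t\neq0\), the projected jump \(\ip t{x_j}\) is a nonconstant polynomial in \(j\). After a change of sign, it tends to \(+\infty\) at least linearly. Then \(K_X(st)=\infty\) for every \(s>0\). The jumps in direction \(-t\) are bounded above, so \(K_X(-st)<\infty\).
\end{proof}

Definition \eqref{eq:pole} also applies to vectors that are not infinitely divisible. Formula \eqref{eq:variational} is a rearrangement of it, and remains valid with \(M_t(s)=2K_X(st)/(V_X(t)s^2)\). Call a density strongly log-concave if the Hessian of its negative logarithm is bounded below by a positive multiple of the identity.

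\begin{theorem}[Log-concave poles are arbitrary]\label{thm:logconcave}
Let \(d\geq2\), let \(f:\Sph^{d-1}\to[0,\infty)\) be continuous, and let \(\tau>0\). There are \(\delta>0\) and a centered vector \(X\), with identity covariance and a strongly log-concave density, such that
\[
 |C_X(u)/\delta-f(u)|\leq\tau,\qquad u\in\Sph^{d-1}.
\]
If \(f\) is even, \(X\) can be taken symmetric. In particular, for every \(N\geq1\), there is such a symmetric \(X\) for which \(\max C_X>N\min C_X>0\) on every great circle.
\end{theorem}

\begin{proof}
We may assume \(f\) is smooth. Choose \(\zeta\in C_c^\infty(0,\infty)\) with \(\zeta\geq0\) and \(\max\zeta=1\), and put \(g_0(su)=\frac12s^3\zeta(s)f(u)\). This is a smooth compactly supported function that vanishes near the origin.

Real functions whose Fourier transform lies in \(C_c^\infty\) are dense in the real Schwartz space. A dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. We can therefore approximate \(g_0\) by such a function \(g\) whose derivatives of order at most two vanish at zero. By Taylor's formula, we may arrange that
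\[
 |g(t)-g_0(t)|\leq\tau\|t\|^3/4,\qquad t\in\R^d.
\]
If \(f\) is even, replace \(g\) by its even part. Let \(\varphi\) be the standard Gaussian density. Then \(g=q*\varphi\) for a real Schwartz function \(q\), which is even when \(g\) is.

For small \(\delta>0\), the function \((1+\delta q)\varphi\) is positive and strongly log-concave, and
\[
 \int\e^{\ip tx}(1+\delta q(x))\varphi(x)\,dx=\e^{\|t\|^2/2}(1+\delta g(t)).
\]
It is thus the density of a centered vector \(X\) with identity covariance. For unit \(u\),
\[
 M_u(s)=1+2s^{-2}\log(1+\delta g(su)).
\]
Since \(|g(t)|=O(\min\{1,\|t\|^3\})\), it follows that \(F(u,s)=2\delta g(su)/s^3+O(\delta^2)\), uniformly in \(u\) and \(s\). Hence \(C_X(u)/\delta\) converges uniformly to \(\sup_{s>0}2g(su)_+/s^3\) as \(\delta\downarrow0\). This limit is within \(\tau/2\) of \(f(u)\).

For the last assertion, \(\|u\|_\infty\) is nonconstant on each great circle, because a planar section of the cube is a polygon. By compactness, its oscillation on every great circle is at least some \(\omega>0\). The even function
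\[
 f(u)=1+2N\sin^2(\pi\|u\|_\infty/\omega)
\]
then takes both values \(1\) and \(1+2N\) on every great circle. Apply the first assertion with \(\tau=1/2\).
\end{proof}

\section{Discussion}\label{sec:discussion}

The directional information in the pole of a light-tailed infinitely divisible vector cannot be present in all marginals of small dimension. Let \(d_*(k,\varepsilon)\) be the least dimension in which the conclusion of Theorem~\ref{thm:main} holds for every such vector. For \(k\geq2\) and \(0<\varepsilon<1/2\), we have shown that
\[
 (2\varepsilon)^{-(k-1)/2}\leq d_*(k,\varepsilon)\leq(L_0/\varepsilon)^{k/2+2}.
\]
For fixed \(\varepsilon\), the guaranteed dimension is therefore of order \(\log d\), as it is for norms. By Corollary~\ref{cor:tails}, one subspace serves the whole L\'evy process.

Theorem~\ref{thm:logconcave} locates the source of this rigidity. The cone \(\Gamma_X\) is convex for every law, but the pole is read off at the boundary \(r=\sigma_X(t)\), where convexity alone gives no relative control. For infinitely divisible laws, the factorization \eqref{eq:factor} ties that boundary to the interior through Proposition~\ref{prop:exchange}.

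Two quantitative questions remain. The exponents above differ by an additive constant, and we do not determine the exact one for fixed \(k\). One factor of \(\varepsilon\) in our upper bound comes from the square root in \eqref{eq:edge}. That square root is sharp, but its cost in the dimension may be avoidable. Also, the extremal examples in Theorem~\ref{thm:triangle} use an unbounded number of terms. The best constant for two terms is not identified here.

\end{document}
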